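\documentclass[letterpaper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\REV}{\mathrm{REV}}

\title{A Simple Logarithmic Approximation for Road Pricing\\ on Complete Grids of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In road pricing, a seller assigns non-negative prices to the edges of a graph so as to maximize revenue. Each driver buys a cheapest path between her two endpoints, provided that it fits her budget. Constantinescu, Turko and Wattenhofer gave a polynomial-time $O(\log m)$-approximation for complete $m \times \omega$ grids of fixed width $\omega$. We give a short, self-contained proof of their theorem that also removes the restriction on the width: the ratio is $48 \log_2 (m\omega)$, and the running time is polynomial even when $\omega$ is part of the input. The main step is a ball-counting argument. It shows that, in any connected graph, the optimal revenue is at most a logarithmic factor above the sum of the revenues that the individual vertices could collect from their own drivers. On a complete grid that is not a path, one of eight explicit pricings earns a constant fraction of this sum. Paths are handled by a known halving argument, which we include.
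\end{abstract}

\section{Introduction}

The owner of a road network faces a trade-off when setting tolls. A higher toll earns more from the drivers who stay on the road, but it sends others onto cheaper routes or out of the network altogether. We consider the following model of this trade-off:

\begin{quote}
The input is a connected undirected graph $G = (V,E)$ and a multiset $B$ of drivers $(u,v,b)$, with endpoints $u,v \in V$ and budget $b \geq 0$. A \emph{pricing} is a function $p : E \to \mathbb{R}_{\geq 0}$, and $d_p$ denotes the shortest-path distance with edge lengths $p$. Driver $(u,v,b)$ pays $d_p(u,v)$ if $d_p(u,v) \leq b$, and nothing otherwise. The task is to maximize the total payment $\REV(p)$, whose optimal value we denote by $\OPT$.
\end{quote}

Approximation ratios that do not depend on the number of drivers are known for several classes of graphs:
\begin{enumerate}[nosep]
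\item On paths (the \emph{highway problem}), the problem is NP-hard \cite{BK06}. Balcan and Blum \cite{BB07} obtained an $O(\log |E|)$-approximation, and Grandoni and Rothvo{\ss} \cite{GR16} later found a polynomial-time approximation scheme.
\item On trees (the \emph{tollbooth problem}), it is APX-hard \cite{GHK05}, and Gamzu and Segev \cite{GS10} achieve the ratio $O(\log |E| / \log\log |E|)$. Turko and Byrka \cite{TB23} extend this ratio to cactus graphs.
\item On complete $m \times \omega$ grids, Constantinescu, Turko and Wattenhofer \cite[Theorem~1]{CTW25} give a polynomial-time $O(\log m)$-approximation for each fixed $\omega$. Their ratio is $24\omega^2 \log m$, and the exponent of their running time grows with $\omega$. They leave grids of unbounded width open.
\end{enumerate}

For general graphs, a single price on all edges achieves the ratio $O(\log |E| + \log |B|)$ \cite{BBM08}, which grows with the number of drivers.

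\textbf{Our Contribution.} We give a simpler proof of the theorem of \cite{CTW25}. The original proof, which is the only earlier one we know of, decomposes the grid recursively into blocks. It makes the blocks independent by a compression lemma for weighted grids, which in turn rests on uncrossing shortest paths. It then reduces each block to rooted instances, and solves these by a dynamic program over pairs of rounded distance matrices. For grids with at least two rows and two columns, we replace all of these steps with two short lemmas. Neither lemma needs the width to be bounded, so we also obtain a logarithmic approximation in the case left open in \cite{CTW25}.

\subsection{More Related Work}

Our proofs invoke no outside results, but they borrow ideas from two areas.

\textbf{Vertex and Highway Pricing.} In \emph{graph vertex pricing}, the prices sit on vertices and each customer wants a pair of them. The $4$-approximation of Balcan and Blum \cite{BB07} splits the vertices in two at random, gives one side away for free, and prices each vertex of the other side separately. Lemma~\ref{lem:grid} carries out this idea on the edges of a grid, with the greedy cut of Sahni and Gonzalez \cite{SG76} in place of the random one. Keeping a connected skeleton free and charging for the parts attached to it is also a step in \cite{GS10,TB23}. Lemma~\ref{lem:path}, on paths, is not new. It is the highway result of \cite{BB07}, which uses the rooted dynamic program of Guruswami et al.~\cite{GHK05}, and we prove it only for completeness.

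\textbf{Metric Embeddings.} Lemma~\ref{lem:upper} uses the distance from a vertex to its $2^k$-th nearest vertex. These radii come from the proof of Bourgain's embedding theorem \cite{Bou85,LLR95}. The principle that a growing ball can double in size only logarithmically many times is standard in that area as well; see, e.g., \cite{FRT04}. What we add is its use to bound the revenue from edge prices by the revenue from vertex prices.

\subsection{Our Result and Technical Overview}

The complete $m \times \omega$ grid has vertices $(i,j)$ with $1 \leq i \leq m$ and $1 \leq j \leq \omega$, and $(i,j)$ is adjacent to $(i',j')$ when $|i-i'| + |j-j'| = 1$. Logarithms are to base $2$. A driver whose endpoints coincide never pays, so we assume that there are no such drivers and that $|V| \geq 2$. For running times, budgets are either rationals written in binary or reals with unit-cost arithmetic.

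\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given a complete $m \times \omega$ grid with $m\omega \geq 2$ and drivers $B$, finds a pricing $p$ with
\[ \OPT \leq 48 \log (m\omega) \cdot \REV(p) \]
in time polynomial in $m$, $\omega$ and the size of $B$. In particular, for every fixed width $\omega \geq 1$, it is a polynomial-time $O(\log m)$-approximation.
\end{theorem}

Suppose that each vertex could charge a single fee to the drivers who start or end there, as if no other vertex charged anything. Let $M$ be the sum of the best revenues that the vertices could earn in this way. We compare both the optimum and the algorithm with $M$.

Section~\ref{sec:upper} shows that $\OPT \leq 3M \log |V|$. The reason is that, under any pricing, each vertex has a list of at most $\log |V|$ fees such that every positive distance $d_p(u,v)$ is within a factor of $3$ of a fee on the list of $u$ or of $v$. These lists appear only in the analysis. Section~\ref{sec:grid} shows how to earn $M/16$ when $m, \omega \geq 2$. We leave every other row and every other column free, and each remaining vertex can then charge its fee on its incident edges without affecting through traffic. A path leaves no room for such detours, and we treat it in Section~\ref{sec:path}.

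\section{Bounding the Optimal Revenue}\label{sec:upper}

In this section, $G$ is any connected graph. We begin by defining the benchmark $M$.

\begin{definition}
For a vertex $v$ and a fee $x \geq 0$, let $f_v(x)$ be $x$ times the number of drivers who have $v$ as an endpoint and a budget of at least $x$. Let $q_v$ be a fee maximizing $f_v$, and let $M = \sum_{v \in V} f_v(q_v)$.
\end{definition}

The fees $q_v$ exist and are easy to find. Let $X$ consist of $0$ and all budgets. \emph{Round} a fee $x$ to the least element of $X$ that is at least $x$, or to $\max X$ if there is none. This does not decrease $f_v(x)$: in the first case the same drivers are counted, and in the second case $f_v(x) = 0$. Hence it suffices to try the fees in $X$.

\begin{lemma}\label{lem:upper}
Every pricing $p$ of a connected graph satisfies $\REV(p) \leq 3M \log |V|$.
\end{lemma}

\begin{proof}
For a vertex $u$ and an integer $k$ with $1 \leq k \leq \log |V|$, let $r_k(u)$ be the $2^k$-th smallest of the $|V|$ numbers $d_p(u,z)$, $z \in V$, counted with multiplicity.

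Consider a driver $(u,v,b)$ who pays a positive amount $D = d_p(u,v) \leq b$. The balls
\[ N_u = \{ z : d_p(u,z) < D/2 \} \qquad \text{and} \qquad N_v = \{ z : d_p(v,z) < D/2 \} \]
are non-empty, and they are disjoint by the triangle inequality. Name the endpoints so that $s := |N_u| \leq |N_v|$, and let $k$ be the integer with $s < 2^k \leq 2s$. Since $s \geq 1$ and $2s \leq |V|$, we have $1 \leq k \leq \log |V|$. Only $s < 2^k$ vertices are at distance less than $D/2$ from $u$. On the other hand, $N_u \cup N_v$ has at least $2s \geq 2^k$ vertices, all within distance $3D/2$ of $u$. Therefore,
\begin{equation}\label{eq:scale}
D/2 \;\leq\; r_k(u) \;\leq\; 3D/2 .
\end{equation}
We assign the driver to the pair $(u,k)$.

Now fix a pair $(u,k)$ and let $x = \frac{2}{3} r_k(u)$. Each driver assigned to it has $u$ as an endpoint, and by \eqref{eq:scale} she pays between $x$ and $3x$. In particular, her budget is at least $x$. These drivers thus pay at most $3 f_u(x) \leq 3 f_u(q_u)$ in total. Summing over all pairs $(u,k)$ proves the lemma.
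\end{proof}

\section{Algorithm for a Grid with at Least Two Rows and Columns}\label{sec:grid}

Next, we turn the fees $q_v$ into edge prices.

\begin{lemma}\label{lem:grid}
On a complete $m \times \omega$ grid with $m, \omega \geq 2$, a pricing with revenue at least $M/16$ can be found in polynomial time.
\end{lemma}

\begin{proof}
Give each ordered pair $(v,u)$ of distinct vertices a weight $a(v,u)$, equal to $q_v$ times the number of drivers with endpoint set $\{u,v\}$ and budget at least $q_v$. The weights sum to $M$. Split $V$ into two sides $V_0$ and $V_1$ so that the pairs with one vertex on each side have total weight at least $M/2$. To do so, place the vertices one at a time, each on a side that cuts at least half of the weight (in both directions) between it and the vertices already placed.

For $\alpha, \beta \in \{0,1\}$, let $S_{\alpha\beta}$ be the set of vertices $(i,j)$ with $i \equiv \alpha$ and $j \equiv \beta \pmod 2$. The eight sets $T = S_{\alpha\beta} \cap V_\gamma$, where $\alpha,\beta,\gamma \in \{0,1\}$, partition $V$. For each of them, define
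\[ p_T(e) = \begin{cases} q_v & \text{if $e$ is incident to a vertex $v \in T$,} \\ 0 & \text{otherwise.} \end{cases} \]
This is well defined, because no two vertices of $S_{\alpha\beta}$ are adjacent.

The graph $G - S_{\alpha\beta}$ is a union of full rows and full columns. As $m, \omega \geq 2$, there is at least one of each, so this graph is connected. Every vertex of $S_{\alpha\beta}$ has a neighbor in it. Hence $G - T$ is connected too, every vertex of $T$ has a neighbor in $G-T$, and all edges of $G-T$ are free under $p_T$. So from any $v \in T$ we can reach any $u \notin T$ by one edge of price $q_v$ followed by free edges. No path is cheaper, since all edges at $v$ cost $q_v$. Thus $d_{p_T}(v,u) = q_v$, and
\begin{equation}\label{eq:cut}
\REV(p_T) \;\geq\; \sum_{v \in T,\; u \notin T} a(v,u).
\end{equation}
Each pair $(v,u)$ with one vertex on each side appears in \eqref{eq:cut} for the set $T$ containing $v$. The eight right-hand sides therefore sum to at least $M/2$. We return the pricing $p_T$ with the largest one.
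\end{proof}

After sorting the budgets at each vertex, all steps take linear time. This algorithm therefore needs only $O(|V| + |B| \log |B|)$ arithmetic operations and comparisons.

\section{Algorithm for a Path}\label{sec:path}

The remaining grids consist of a single row or column. Here we follow \cite{BB07,GHK05}.

\begin{lemma}\label{lem:path}
On a path with at most $2^L$ vertices, where $L \geq 0$ is an integer, a pricing $p$ with $\OPT \leq 2L \cdot \REV(p)$ can be found in polynomial time.
\end{lemma}

\begin{proof}
We use induction on $L$. With at most one vertex, $\OPT = 0$. Otherwise, deleting a middle vertex $h$ leaves two possibly empty subpaths $H_1$ and $H_2$, each with at most $2^{L-1}$ vertices. Call a driver \emph{crossing} if her route contains $h$. Every other driver stays within $H_1$ or within $H_2$. We return the best of three pricings:
\begin{itemize}[nosep]
\item $p_0$ prices $H_1$ and $H_2$ recursively, each for the drivers within it, and leaves the edges at $h$ free.
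\item For $i = 1,2$, the pricing $p_i$ maximizes the revenue from crossing drivers among the pricings that are zero outside the subpath formed by $H_i$ and $h$.
\end{itemize}
Consider any pricing. By induction, the non-crossing drivers pay at most $2(L-1) \REV(p_0)$ under it. The crossing drivers pay at most $\REV(p_i)$ for the edges on the side of $H_i$, because making the other side free keeps these payments and prices nobody out. Hence
\[ \OPT \;\leq\; 2(L-1)\REV(p_0) + \REV(p_1) + \REV(p_2) \;\leq\; 2L \max_i \REV(p_i). \]

It remains to compute $p_i$ for $i=1,2$. List the vertices of $H_i$ as $v_1, \dots, v_\ell$, moving away from $h$. Pricing this side amounts to choosing the distances $0 \leq x_1 \leq \dots \leq x_\ell$ of these vertices from $h$. A crossing driver has at most one endpoint in $H_i$. Her route costs $x_j$ if that endpoint is $v_j$, and is free if there is none. So we must maximize $\sum_j g_j(x_j)$, where $g_j$ is defined like $f_{v_j}$ but counts only crossing drivers. The rounding from Section~\ref{sec:upper} keeps the $x_j$ non-decreasing and lowers no term, so we may assume that all $x_j \in X$. The maximum is then $\max_{x \in X} F_\ell(x)$, where
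\[ F_0(x) = 0, \qquad F_j(x) = g_j(x) + \max_{y \in X,\; y \leq x} F_{j-1}(y) \qquad (x \in X), \]
and backtracking recovers the $x_j$. There are $O(|V|)$ recursive calls, each taking polynomial time.
\end{proof}

The three lemmas together give the main result.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m, \omega \geq 2$, take the pricing $p$ from Lemma~\ref{lem:grid}. By Lemma~\ref{lem:upper},
\[ \OPT \;\leq\; 3M \log(m\omega) \;\leq\; 48 \log(m\omega) \cdot \REV(p). \]
Otherwise, the grid is a path with $m\omega \geq 2$ vertices, and Lemma~\ref{lem:path} gives the ratio $2\lceil \log (m\omega) \rceil \leq 4 \log(m\omega)$.
\end{proof}

\section{Conclusion and Future Work}

We have obtained a logarithmic approximation for road pricing on all complete grids. The proof of Lemma~\ref{lem:grid} uses the grid only through a partition of $V$ into four independent sets, each of whose removal leaves a connected graph. For any connected graph given together with such a partition into $c$ sets, the same proof yields the ratio $12c \log |V|$. A graph with a cut vertex has no such partition, so our results do not cover arbitrary incomplete grids or graphs of bounded treewidth. Lemma~\ref{lem:upper} does hold for these graphs, and may be useful there.

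We also leave open the question from \cite{CTW25} of whether grids of small width admit a constant-factor approximation. The benchmark $M$ alone cannot give one, since Lemma~\ref{lem:upper} is tight up to a constant already for $\omega = 2$. To see this, take $m = 2^L$ rows, numbered from $0$. For each $0 \leq k < L$ and each pair of first-column vertices whose row numbers differ in exactly the bit of value $2^k$, add $m/2^k$ drivers with budget $2^k$ between them. Unit prices earn $Lm^2/2$. However, each first-column vertex $v$ has $f_v(2^k) = 2^k \sum_{j=k}^{L-1} m/2^j < 2m$ for every $k$, and so $M < 2m^2$.

\begin{thebibliography}{GHK{\textsuperscript{+}}05}

\bibitem[BB07]{BB07}
M.-F. Balcan and A. Blum.
Approximation algorithms and online mechanisms for item pricing.
\emph{Theory of Computing}, 3:179--195, 2007.

\bibitem[BBM08]{BBM08}
M.-F. Balcan, A. Blum, and Y. Mansour.
Item pricing for revenue maximization.
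In \emph{Proc.\ ACM EC}, 2008.

\bibitem[BK06]{BK06}
P. Briest and P. Krysta.
Single-minded unlimited supply pricing on sparse instances.
In \emph{Proc.\ SODA}, 2006.

\bibitem[Bou85]{Bou85}
J. Bourgain.
On Lipschitz embedding of finite metric spaces in Hilbert space.
\emph{Israel Journal of Mathematics}, 52:46--52, 1985.

\bibitem[CTW25]{CTW25}
A. Constantinescu, A. Turko, and R. Wattenhofer.
Logarithmic approximation for road pricing on grids.
arXiv:2502.11979, 2025.

\bibitem[FRT04]{FRT04}
J. Fakcharoenphol, S. Rao, and K. Talwar.
A tight bound on approximating arbitrary metrics by tree metrics.
\emph{Journal of Computer and System Sciences}, 69:485--497, 2004.

\bibitem[GHK$^+$05]{GHK05}
V. Guruswami, J. D. Hartline, A. R. Karlin, D. Kempe, C. Kenyon, and F. McSherry.
On profit-maximizing envy-free pricing.
In \emph{Proc.\ SODA}, 2005.

\bibitem[GR16]{GR16}
F. Grandoni and T. Rothvo{\ss}.
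Pricing on paths: A PTAS for the highway problem.
\emph{SIAM Journal on Computing}, 45:216--231, 2016.

\bibitem[GS10]{GS10}
I. Gamzu and D. Segev.
A sublogarithmic approximation for highway and tollbooth pricing.
In \emph{Proc.\ ICALP}, 2010. arXiv:1002.2084.

\bibitem[LLR95]{LLR95}
N. Linial, E. London, and Y. Rabinovich.
The geometry of graphs and some of its algorithmic applications.
\emph{Combinatorica}, 15:215--245, 1995.

\bibitem[SG76]{SG76}
S. Sahni and T. Gonzalez.
P-complete approximation problems.
\emph{Journal of the ACM}, 23:555--565, 1976.

\bibitem[TB23]{TB23}
A. Turko and J. Byrka.
Sublogarithmic approximation for tollbooth pricing on a cactus.
arXiv:2305.05405, 2023.

\end{thebibliography}

\end{document}
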